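# Bilevel road pricing with nondecreasing link costs: optimality conditions without partial calmness

Claude

*Autonomous unpublished manuscript*

**Abstract** The Karush-Kuhn-Tucker (KKT) type conditions of Dempe and Zemkoho for bilevel road pricing require partial calmness, which often fails under congestion. We derive conditions that need no constraint qualification. Suppose that the leader's objective is differentiable, the toll set is polyhedral, and the link costs are separable, continuous, positive, nondecreasing in the flow and affine in the tolls. Then every local optimal solution satisfies a multiplier rule in which the objective has multiplier one. Equilibria need not be unique. For additive tolls, the rule implies Mordukhovich (M-) stationarity if each travel time is differentiable and is either constant or has positive slope at all positive flows. This covers the Bureau of Public Roads (BPR) functions, and no larger class of differentiable, positive, nondecreasing travel times guarantees M-stationarity. In a BPR example with three links, the rule applies although partial calmness, metric subregularity, the Guignard condition and asymptotic regularity all fail. The tolls may enter nonlinearly if all costs are differentiable with positive slope at positive flows. A corresponding result is proved for origin-destination (O-D) matrix estimation.

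**Keywords** Bilevel programming · Road pricing · O-D matrix estimation · Constraint qualifications · M-stationarity · Optimality conditions

## 1 Introduction

This paper is about necessary optimality conditions for the bilevel road pricing problem. Dempe and Zemkoho (2012, Theorem 3.1) obtained KKT type conditions at those local solutions where the problem is partially calm. The general theory of equilibrium constraints offers other conditions, under other constraint qualifications. These hypotheses concern the unknown solution, and the usual ones can all fail together for the most common travel time functions.

Our aim is to dispense with them. For two broad classes of nondecreasing link costs, (H1) and (H2) below, we prove a KKT type multiplier rule at *every* local optimal solution. For additive tolls we also determine exactly which differentiable, nondecreasing travel times guarantee M-stationarity.

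The remainder of this section presents the model and the earlier approaches. Section 2 proves a general multiplier rule by a fixed point argument. It is applied to road pricing in Sect. 3 and to O-D matrix estimation in Sect. 4.

Consider a network with a set $\mathscr A$ of $\alpha$ links, a set $\mathscr P$ of $\pi$ routes, and $\omega$ O-D pairs. Parallel links are allowed. Let $\Delta$ and $\Lambda$ be the link-route and O-D-route incidence matrices, $d$ the demand, and $c>0$ the vector of route capacities. The feasible route flows and link flows form the polytopes

$$Q=\{q\in\mathbb R^\pi \mid 0\le q\le c,\ \Lambda q=d\},\qquad V=\Delta Q\subseteq\mathbb R^\alpha_+ .\tag{1.1}$$

The road authority chooses a toll vector $\tau\in\Gamma\subseteq\mathbb R^n$, and link $a$ then has cost $t_a(v_a,\tau)$. The road users respond with a flow in

$$S(\tau)=\operatorname*{argmin}_{v\in V} f(v,\tau),\qquad f(v,\tau)=\sum_{a\in\mathscr A}\int_0^{v_a}t_a(\sigma,\tau)\,d\sigma .\tag{1.2}$$

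The optimistic bilevel road pricing problem is to

$$\text{minimize } F(v,\tau)\quad\text{subject to}\quad \tau\in\Gamma,\ v\in S(\tau).\tag{1.3}$$

The following *standing assumptions* are made on (1.3). The set $\Gamma$ is a convex polyhedron and $F$ is differentiable. Each $t_a$ is defined for $v_a\ge0$ and $\tau$ in a neighborhood of $\Gamma$, and is continuous, positive, nondecreasing in $v_a$ and differentiable in $\tau$. Derivatives at $v_a=0$ are one-sided.

Monotonicity is not listed among the hypotheses of the theorem of Dempe and Zemkoho. It is, however, the usual assumption under which (1.2) describes the Wardrop equilibria (Beckmann et al. 1956). With $N_V$ denoting the normal cone of convex analysis, it gives

$$v\in S(\tau)\iff -t(v,\tau)\in N_V(v).\tag{1.4}$$

We treat two classes of models.

**(H1)** Each $t_a(v_a,\cdot)$ is affine.

**(H2)** Each $t_a$ is differentiable, and $\partial t_a/\partial v_a>0$ whenever $v_a>0$.

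Class (H1) contains all models with *additive tolls*, $t_a(v_a,\tau)=\ell_a(v_a)+\tau_a$. The standard travel times are the BPR functions

$$\ell_a(v_a)=\ell_a^0\big(1+b_a(v_a/k_a)^{p_a}\big),\qquad \ell_a^0,k_a>0,\quad b_a\ge0,\quad p_a\ge1 .\tag{1.5}$$

Optimality conditions for (1.3) have been sought along three lines.

*The sensitivity analysis* replaces $v$ by a function of $\tau$; see Patriksson and Rockafellar (2002) and Lu (2008). It needs unique and well-behaved equilibria. Links of constant cost can destroy uniqueness, and for $p_a>1$ the slope of (1.5) vanishes at zero flow. Cominetti et al. (2023) single out the latter feature as an obstacle in the differentiability theory of equilibria.

*The optimal value reformulation* uses the constraint $f(v,\tau)\le\min_Vf(\cdot,\tau)$. Partial calmness (Ye and Zhu 1995) means that this constraint can be penalized exactly. Under this assumption, for additive tolls and a box $\Gamma$, the theorem of Dempe and Zemkoho gives $\mu>0$ and $\tilde v\in S(\bar\tau)$ with

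$$0\in\nabla_\tau F(\bar v,\bar\tau)+\mu(\bar v-\tilde v)+N_\Gamma(\bar\tau),\qquad 0\in\nabla_vF(\bar v,\bar\tau)+\mu t(\bar v,\bar\tau)+N_V(\bar v).\tag{1.6}$$

Partial calmness is known to be restrictive (Henrion and Surowiec 2011). For instance, if the equilibrium is unique and $F=-\tau^\top v$, then (1.6) forces every used link to carry its maximal toll. A theorem without partial calmness must therefore have a different conclusion.

*The equilibrium constraint reformulation* works with (1.4) or an equivalent system; see Lawphongpanich and Hearn (2004) and, for affine costs, Anjos and Neto (2026). The usual necessary condition is then M-stationarity. It holds under calmness, or metric subregularity, of the constraint system (Ye and Ye 1997), and Gfrerer and Ye (2020) give sharper conditions in that setting. It also holds under pseudonormality (Kanzow and Schwartz 2010), under a Guignard type condition (Flegel et al. 2007), and under asymptotic regularity (Mehlitz 2020).

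The work closest to ours is that of Harder (2021). For complementarity constraints satisfying the Guignard type condition, he used the Poincaré-Miranda theorem to obtain conditions between strong and M-stationarity. The sign pattern of our route multipliers is of his kind. We obtain it in a form valid for arbitrary polyhedra, and we show that in road pricing it needs no constraint qualification. Example 3.1 shows that this cannot be done by verifying one of the qualifications just listed.

## 2 The fixed point approach

To treat tolls and demands together, we consider the problem to

$$\text{minimize } F(y,x)\quad\text{subject to}\quad x\in X,\ y\in Y,\ -\Psi(y,x)\in N_Y(y).\tag{2.1}$$

Here $Y\subseteq\mathbb R^m$ and $X\subseteq\mathbb R^n$ are convex polyhedra, $\Psi:Y\times X\to\mathbb R^m$ is continuous, and $F$ is differentiable. Fix a feasible point $(\bar y,\bar x)$ and put

$$\bar\Psi=\Psi(\bar y,\bar x),\qquad K=\{h\in T_Y(\bar y)\mid\bar\Psi^\top h=0\},\qquad T=T_X(\bar x),$$

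where $T_Y$ and $T_X$ are tangent cones. Gradients of $F$ are taken at the point under consideration. We write $|\cdot|$ for the Euclidean norm and $\Pi_C$ for the projection onto a closed convex set $C$.

Besides Brouwer's theorem, we use two classical facts. The reduction lemma (Dontchev and Rockafellar 2009, Lemma 2E.4) states that, for all $(h,s)$ near the origin,

$$-\bar\Psi-s\in N_Y(\bar y+h)\iff -s\in N_K(h).\tag{2.2}$$

The error bound of Hoffman (1952) states that for each matrix $A$ there is $L_A$ such that

$$\operatorname{dist}(u,\{u'\mid Au'\le0\})\le L_A\,|\max\{Au,0\}|\quad\text{for all }u.\tag{2.3}$$

**Definition 2.1** (M-stationarity) Let $\Psi$ be differentiable at $(\bar y,\bar x)$, with partial Jacobians $J$ in $y$ and $B$ in $x$. The point is *M-stationary* if there are faces $K_2\subseteq K_1$ of $K$ and $u\in K_1-K_2$ such that

$$0\in\nabla_xF-B^\top u+N_X(\bar x),\qquad(\nabla_yF-J^\top u)^\top h\ge0\quad\text{for all }h\in K_1-K_2 .$$

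It is *strongly stationary* if this holds with $K_1-K_2=K$.

This is the usual definition, made explicit by the formula of Dontchev and Rockafellar (1996) for the Mordukhovich normal cone to the graph of $N_Y$.

We now define the multipliers to be constructed. Fix any matrices $J\in\mathbb R^{m\times m}$ and $B\in\mathbb R^{m\times n}$, and an index set $E\subseteq\{1,\dots,m\}$. For $u\in\mathbb R^m$ let

$$C(u)=\big\{h\in K\ \big|\ \Pi_K(u)-h\in K,\ \ \min\{0,u_i\}\le h_i\le\max\{0,u_i\}\ \text{ for } i\in E\big\}.$$

This polyhedron contains $0$, and it contains $u$ if $u\in K$. For $g=(g_1,g_2)\in\mathbb R^m\times\mathbb R^n$ let

$$U(g)=\big\{u\in K\ \big|\ B^\top u-g_2\in N_X(\bar x),\ \ (g_1-J^\top u)^\top h\ge0\ \text{ for all }h\in C(u)\big\}.$$

We have $0\in U(0)$. The choice $h=u$ shows that

$$u\in K\quad\text{and}\quad u^\top Ju\le0\qquad\text{for all }u\in U(0).\tag{2.4}$$

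The failure of $u$ to belong to $U(g)$ is measured by the residual $e(u,g)=(h,z,s)$, where

$$h=\Pi_{C(u)}(J^\top u-g_1),\qquad z=\Pi_T(B^\top u-g_2),\qquad s=\Pi_K(u)-u .$$

**Lemma 2.1** (Properties of the residual)

(i) *The graph of $e$ is a finite union of convex polyhedral cones, and $e$ is continuous. Moreover, $e(u,g)=0$ if and only if $u\in U(g)$.*

(ii) *The vector $(h,z,s)=e(u,g)$ satisfies $h\in K$, $z\in T$, $-s\in N_K(h)$, $u_ih_i\ge0$ for $i\in E$, and*

$$g_1^\top h+g_2^\top z+u^\top(s-Jh-Bz)\le-|e(u,g)|^2 .\tag{2.5}$$

(iii) *There is $L>0$ such that $\operatorname{dist}(u,U(0))\le L(|g|+|e(u,g)|)$ for all $u$ and $g$.*

*Proof* (i) Call a map piecewise linear if its graph is a finite union of convex polyhedral cones. Such unions are preserved by products, intersections and linear images.

For a fixed matrix $A$, the point $h$ is the projection of $a$ onto $\{h'\mid Ah'\le b\}$ exactly when some $\nu$ satisfies

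$$a-h=A^\top\nu,\qquad\nu\ge0,\qquad Ah\le b,\qquad\nu^\top(Ah-b)=0 .$$

Enumerating the complementarity patterns shows that these triples $(a,b,h)$ form a finite union of convex polyhedral cones. In particular, $\Pi_K$ and $\Pi_T$ are piecewise linear. Hence $C(u)=\{h\mid Ah\le b(u)\}$ with a fixed matrix $A$ and a piecewise linear map $b$, and it follows that $e$ is piecewise linear.

A convex cone contained in the graph of a single-valued map is the graph of a restriction of a linear map. So $e$ is linear on each of finitely many closed cones covering its domain, and is therefore continuous.

Finally, $s=0$ means $u\in K$. The projection of $a$ onto a closed convex set containing $0$ vanishes exactly when $a^\top h'\le0$ for all $h'$ in that set. Thus $h=0$ and $z=0$ are the other two conditions defining $U(g)$.

(ii) The inclusions $h\in K$ and $z\in T$, and the inequalities $u_ih_i\ge0$, hold by definition. By Moreau's decomposition, $s$ has nonnegative inner product with every element of $K$, and $s^\top\Pi_K(u)=0$. Hence $u^\top s=-|s|^2$. Since both $h$ and $\Pi_K(u)-h$ lie in $K$, we also get $s^\top h=0$, so $-s\in N_K(h)$.

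As $C(u)$ and $T$ contain $0$, the projection inequality gives

$$(g_1-J^\top u)^\top h\le-|h|^2,\qquad(g_2-B^\top u)^\top z\le-|z|^2 .$$

Adding these to $u^\top s=-|s|^2$ yields (2.5).

(iii) Let $\{(u,g,e)\mid A_1u+A_2g+A_3e\le0\}$ be one of the cones in the graph. If $A_1u'\le0$, then $(u',0,0)$ lies in the graph, so $u'\in U(0)$. For every point of this cone, (2.3) therefore gives $\operatorname{dist}(u,U(0))\le L_{A_1}|A_2g+A_3e|$. There are finitely many such cones. □

**Theorem 2.1** (A multiplier rule under a sign condition on the remainder) *Let $(\bar y,\bar x)$ be a local optimal solution of (2.1). Suppose that, for all $(h,z)\in K\times T$ in a neighborhood of the origin,*

$$\Psi(\bar y+h,\bar x+z)=\bar\Psi+Jh+Bz+\theta(h,z)+\chi(h,z),\tag{2.6}$$

*where*

(a) *$\theta(h,z)=o(|(h,z)|)$;*

(b) *$\chi_i(h,z)=0$ for $i\notin E$, and $\chi_i(h,z)$ is a nonnegative multiple of $h_i$ for $i\in E$;*

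(c) *$u^\top\theta(h,z)\ge0$ for all $u\in U(0)$.*

*Then $U(\nabla F)$ is nonempty.*

*Proof* Put $g=\nabla F$ and $e(u)=e(u,g)$, and assume that $U(g)=\emptyset$. By Lemma 2.1(i), the range of $e(\cdot)$ is a finite union of polyhedra that does not contain $0$. So there is $\beta>0$ with $|e(u)|\ge\beta$ for all $u$. With $L'=L(1+|g|/\beta)$, Lemma 2.1(iii) gives

$$\operatorname{dist}(u,U(0))\le L'|e(u)|\quad\text{for all }u.\tag{2.7}$$

Every sufficiently small $\rho>0$ has the following properties. For all $(h,z,s)\in K\times T\times\mathbb R^m$ of norm at most $\rho$, the point $(\bar y+h,\bar x+z)$ lies in $Y\times X$, the relations (2.2), (2.6), (b) and (c) hold, and

$$|\theta(h,z)|\le\frac{\rho}{2L'},\qquad F(\bar y+h,\bar x+z)\le F(\bar y,\bar x)+g_1^\top h+g_2^\top z+\frac{\rho\beta}4 .\tag{2.8}$$

Fix such a $\rho$. To each $u\in\mathbb R^m$ we assign a trial step and its equilibrium defect:

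$$(h_u,z_u,s_u)=\rho\,\frac{e(u)}{|e(u)|},\qquad R(u)=\bar\Psi+s_u-\Psi(\bar y+h_u,\bar x+z_u).$$

The map $R:\mathbb R^m\to\mathbb R^m$ is continuous and bounded. Multiplying (2.5) by $\rho/|e(u)|$ and using (2.6), we obtain

$$g_1^\top h_u+g_2^\top z_u+u^\top R(u)\le-\rho|e(u)|-u^\top\theta(h_u,z_u)-u^\top\chi(h_u,z_u).$$

By (b) and Lemma 2.1(ii), $u^\top\chi(h_u,z_u)\ge0$. By (c), (2.7) and (2.8),

$$u^\top\theta(h_u,z_u)\ge-\operatorname{dist}(u,U(0))\,|\theta(h_u,z_u)|\ge-\frac\rho2|e(u)| .$$

Consequently,

$$g_1^\top h_u+g_2^\top z_u+u^\top R(u)\le-\frac{\rho\beta}2\quad\text{for all }u\in\mathbb R^m.\tag{2.9}$$

For each positive integer $j$, the map $jR$ sends a sufficiently large closed ball into itself. Brouwer's theorem gives $u^j$ with $u^j=jR(u^j)$. Inserting $u^j$ in (2.9) yields

$$j\,|R(u^j)|^2\le\rho|g|\qquad\text{and}\qquad g_1^\top h_{u^j}+g_2^\top z_{u^j}\le-\frac{\rho\beta}2 .$$

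In particular, $R(u^j)\to0$. The vectors $u^j$ may be unbounded, but the trial steps all have norm $\rho$. Let $(h,z,s)$ be a cluster point of these steps. By continuity of $\Psi$ and closedness of the graph of $N_K$,

$$z\in T,\qquad-s\in N_K(h),\qquad\Psi(\bar y+h,\bar x+z)=\bar\Psi+s,\qquad g_1^\top h+g_2^\top z\le-\frac{\rho\beta}2 .$$

By (2.2), the point $(\bar y+h,\bar x+z)$ is feasible for (2.1). It lies within distance $\rho$ of $(\bar y,\bar x)$, and by (2.8) its objective value is at most $F(\bar y,\bar x)-\rho\beta/4$. Since $\rho$ can be arbitrarily small, this contradicts local optimality. □

The use of Brouwer's theorem in proofs of multiplier rules is classical; see Halkin (1974). Condition (c) is in the spirit of pseudonormality (Bertsekas and Ozdaglar 2002; Kanzow and Schwartz 2010). The difference is that (c) is tested only on multipliers in $K$, whereas those of Definition 2.1 can lie anywhere in $K-K$. In a traffic network, the elements of $K$ are nonnegative on unused links, and this is what will make (c) automatic.

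The next lemma translates the conclusion into a statement on the faces of $Y$.

**Lemma 2.2** (Face form of the multiplier rule) *Let $u\in K$, and let $\mu>0$ be so large that $\tilde y=\bar y+u/\mu\in Y$. Let $G$ be the smallest face of $Y$ containing $\bar y$ and $\tilde y$.*

(i) *If $u\in U(\nabla F)$, there is $\eta\in\mathbb R^m$, with $\eta_i=0$ for $i\notin E$ and $\eta_iu_i\ge0$ for $i\in E$, such that*

$$0\in\nabla_xF-B^\top u+N_X(\bar x),\qquad0\in\nabla_yF-J^\top u-\eta+N_G(\bar y).\tag{2.10}$$

(ii) *If (2.10) holds with $\eta=0$, and $\Psi$ is differentiable at $(\bar y,\bar x)$ with partial Jacobians $J$ and $B$, then $(\bar y,\bar x)$ is M-stationary.*

*Proof* The set $\{y\in Y\mid\bar\Psi^\top(y-\bar y)=0\}$ is a face of $Y$ containing $\bar y$ and $\tilde y$. Hence $G-\bar y\subseteq K$.

(i) The first inclusion is part of the definition of $U(\nabla F)$. For the second, let

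$$M=\{y\mid y_i-\bar y_i\in\mathbb R_+u_i\text{ for }i\in E\}.$$

Take $y\in G\cap M$ and put $h=y-\bar y$. The midpoint $y^*$ of $\bar y$ and $\tilde y$ lies in the relative interior of $G$. So, for small $\varepsilon>0$,

$$y'=y^*+\frac{\varepsilon}{2\mu-\varepsilon}(y^*-y)\in G,\qquad u-\varepsilon h=(2\mu-\varepsilon)(y'-\bar y)\in K .$$

Thus $\varepsilon h\in C(u)$ for small $\varepsilon>0$, and $(\nabla_yF-J^\top u)^\top h\ge0$. Since $G$ and $M$ are polyhedra, it follows that

$$-(\nabla_yF-J^\top u)\in N_{G\cap M}(\bar y)=N_G(\bar y)+N_M(\bar y).$$

The elements of $N_M(\bar y)$ are precisely the vectors $-\eta$ with $\eta$ as in the statement.

(ii) The cone $K_1=T_G(\bar y)$ is a face of $T_Y(\bar y)$ contained in $K$, hence a face of $K$, and it contains $u$. Let $K_2$ be the lineality space of $K$. Then $K_1-K_2=K_1$, and (2.10) gives the conditions of Definition 2.1. □

**Corollary 2.1** (Strict copositivity suffices) *Let $(\bar y,\bar x)$ be a local optimal solution of (2.1) at which $\Psi$ is differentiable. If $h^\top\nabla_y\Psi(\bar y,\bar x)h>0$ for all $h\in K\setminus\{0\}$, then $(\bar y,\bar x)$ is M-stationary.*

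*Proof* Take $E=\emptyset$, $\chi=0$, and the partial Jacobians as $J$ and $B$. By (2.4), $U(0)=\{0\}$. Apply Theorem 2.1 and Lemma 2.2. □

The familiar argument through strong regularity asks for positivity on the larger set $(K-K)\setminus\{0\}$.

## 3 Optimality conditions

Let $(\bar v,\bar\tau)$ be feasible for (1.3), and put $\bar t=t(\bar v,\bar\tau)$. We divide the links into four classes. A link $a$ is

- *congested* if $t_a$ is differentiable at $(\bar v_a,\bar\tau)$ with $\partial t_a/\partial v_a>0$;
- *free* if $t_a$ does not depend on $v_a$ near $(\bar v_a,\bar\tau)$;
- *idle* if it is not free, $\bar v_a=0$, and $t_a$ is differentiable at $(0,\bar\tau)$ with $\partial t_a/\partial v_a=0$;
- *singular* in all other cases.

Let $\mathscr A^s$ be the set of singular links. Let $D$ be the diagonal matrix with entries $\partial t_a/\partial v_a(\bar v_a,\bar\tau)$ for congested links and $0$ for the others, and let $B=\nabla_\tau t(\bar v,\bar\tau)\in\mathbb R^{\alpha\times n}$. Finally, let

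$$\widehat S=\{v\in V\mid\bar t^\top v=\bar t^\top\bar v\}.$$

By (1.4), this is the set of cheapest assignments when the link costs are frozen at their equilibrium values.

The following lemma will be used to pass from links to routes.

**Lemma 3.1** (Faces in terms of route flows) *Let $P$ be either $Q$ or the box $[0,c]$, let $A$ be a linear map on $\mathbb R^\pi$, and let $\bar q,\tilde q\in P$. Put*

$$\mathscr P^0=\{r\mid\bar q_r=\tilde q_r\in\{0,c_r\}\},\qquad P^0=\{q\in P\mid q_r=\bar q_r\text{ for }r\in\mathscr P^0\}.$$

*Then every face of $AP$ that contains $A\bar q$ and $A\tilde q$ contains $AP^0$.*

*Proof* The midpoint $q^*$ of $\bar q$ and $\tilde q$ satisfies $0<q_r^*<c_r$ for $r\notin\mathscr P^0$. For $q\in P^0$ and small $\varepsilon>0$, the point $q'=q^*+\varepsilon(q^*-q)$ therefore lies in $P$. The face contains $Aq^*$, which is a convex combination of $Aq$ and $Aq'$ with positive weights. Hence it contains $Aq$. □

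We come to the main result.

**Theorem 3.1** (Necessary optimality conditions without a constraint qualification) *Let the standing assumptions and one of (H1), (H2) hold, and let $(\bar v,\bar\tau)$ be a local optimal solution of (1.3). Then there exist $\mu>0$, $\tilde v\in\widehat S$ and $\eta\in\mathbb R^\alpha$ such that*

$$0\in\nabla_\tau F+\mu B^\top(\bar v-\tilde v)+N_\Gamma(\bar\tau),\tag{3.1}$$

$$0\in\nabla_vF+\mu D(\bar v-\tilde v)-\eta+N_G(\bar v),\tag{3.2}$$

$$\eta_a=0\quad(a\notin\mathscr A^s),\qquad\eta_a(\tilde v_a-\bar v_a)\ge0\quad(a\in\mathscr A^s),\tag{3.3}$$

*where $G$ is the smallest face of $V$ containing $\bar v$ and $\tilde v$.*

*Moreover, for all $\bar q,\tilde q\in Q$ with $\Delta\bar q=\bar v$ and $\Delta\tilde q=\tilde v$, there exist $\lambda\in\mathbb R^\omega$ and $\gamma\in\mathbb R^\pi$ such that*

$$\Delta^\top\big(\nabla_vF+\mu D(\bar v-\tilde v)-\eta\big)+\Lambda^\top\lambda=\gamma,\tag{3.4}$$

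$$\gamma_r=0\ \text{ if }0<\bar q_r<c_r,\qquad\gamma_r(\tilde q_r-\bar q_r)\ge0\ \text{ for all }r\in\mathscr P.\tag{3.5}$$

*Proof* By (1.4), problem (1.3) is the case $Y=V$, $X=\Gamma$, $\Psi=t$ of (2.1). Take $J=D$, the matrix $B$ above, and $E=\mathscr A^s$. Define

$$\chi_a(h,z)=t_a(\bar v_a+h_a,\bar\tau+z)-t_a(\bar v_a,\bar\tau+z)\quad\text{for }a\in\mathscr A^s,$$

put $\chi_a=0$ for the other links, and let $\theta$ be defined by (2.6). We check the hypotheses of Theorem 2.1.

Condition (b) holds because the costs are nondecreasing.

For congested and idle links, (a) is the differentiability of $t_a$. For free and singular links and small $(h,z)$, we have

$$\theta_a(h,z)=t_a(\bar v_a,\bar\tau+z)-\bar t_a-(Bz)_a,\tag{3.6}$$

so (a) follows from differentiability in $\tau$.

To check (c), let $u\in U(0)$. By (2.4), $u^\top Du\le0$ and $u\in K\subseteq T_V(\bar v)$. Since $V\subseteq\mathbb R^\alpha_+$, it follows that

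$$u_a=0\ \text{ if }a\text{ is congested},\qquad u_a\ge0\ \text{ if }\bar v_a=0.\tag{3.7}$$

Suppose that (H1) holds. Then (3.6) vanishes for free and singular links. For an idle link, $h\in K$ gives $h_a\ge0$, and

$$\theta_a(h,z)=t_a(h_a,\bar\tau+z)-t_a(0,\bar\tau+z)\ge0 .$$

Together with (3.7), this shows that $u_a\theta_a(h,z)\ge0$ for every link.

Suppose instead that (H2) holds. Then every link with positive flow is congested, so (3.7) gives $u\ge0$. Since $\bar t^\top u=0$ and all components of $\bar t$ are positive, $u=0$. Thus (c) holds in both cases.

Theorem 2.1 now gives $u\in U(\nabla F)$. Choose $\mu>0$ with $\tilde v=\bar v+u/\mu\in V$. Then $\tilde v\in\widehat S$ because $u\in K$, and Lemma 2.2(i) gives (3.1)–(3.3).

For the last assertion, put $\xi=\nabla_vF+\mu D(\bar v-\tilde v)-\eta$. By (3.2) and Lemma 3.1 with $P=Q$ and $A=\Delta$, the flow $\bar q$ minimizes $\xi^\top\Delta q$ over $P^0$. Linear programming duality gives $\lambda$ such that $\gamma=\Delta^\top\xi+\Lambda^\top\lambda$ satisfies, for each $r\notin\mathscr P^0$,

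$$\gamma_r\ge0\ \text{ if }\bar q_r<c_r,\qquad\gamma_r\le0\ \text{ if }\bar q_r>0 .$$

Since $\tilde q_r=\bar q_r\in\{0,c_r\}$ for $r\in\mathscr P^0$, this proves (3.5). □

For additive tolls, $B$ is the identity and (3.1) has the form of the first condition in (1.6). The comparison flow $\tilde v$ is now a cheapest assignment at frozen costs and need not be an equilibrium. The flow condition gains the congestion term $\mu D(\bar v-\tilde v)$ and, on singular links, the term $\eta$. The multiplier of a route bound is required to have its usual sign on those routes where $\tilde q$ leaves the bound.

For the standard models the term $\eta$ is absent.

**Corollary 3.1** (Optimality conditions without the singular term) *Under the standing assumptions, suppose that (H2) holds, or that the tolls are additive and each $\ell_a$ is differentiable and either constant or such that $\ell_a'>0$ on $(0,\infty)$. Then every local optimal solution of (1.3) satisfies the conclusions of Theorem 3.1 with $\eta=0$ and $D=\nabla_vt(\bar v,\bar\tau)$. In particular, it is M-stationary.*

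*Proof* In both cases there are no singular links, and $D$ is the Jacobian of $t$ in $v$. Apply Theorem 3.1, and then Lemma 2.2(ii) with $u=\mu(\tilde v-\bar v)$. □

The corollary covers additive tolls with any mixture of BPR functions (1.5), constant ones included. Its class of travel times cannot be enlarged.

**Theorem 3.2** (The travel times that guarantee M-stationarity) *Let $\mathscr C$ be a family of positive, nondecreasing, differentiable functions on $\mathbb R_+$. Consider all problems (1.3) that satisfy the standing assumptions and have additive tolls with every $\ell_a\in\mathscr C$. The following are equivalent.*

(i) *Each $\ell\in\mathscr C$ is constant or satisfies $\ell'>0$ on $(0,\infty)$.*

(ii) *In all these problems, every local optimal solution satisfies the conclusions of Theorem 3.1 with $\eta=0$.*

(iii) *In all these problems, every global optimal solution is M-stationary.*

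*Proof* Corollary 3.1 shows that (i) implies (ii). For differentiable nondecreasing costs, $D$ is the Jacobian of $t$ in $v$, so (ii) implies (iii) by Lemma 2.2(ii).

Suppose that (i) fails. Then there are a nonconstant $\ell\in\mathscr C$ and $\sigma_0>0$ with $\ell'(\sigma_0)=0$. The set on which $\ell$ equals $\ell(\sigma_0)$ is a closed interval that contains $\sigma_0$ and differs from $\mathbb R_+$. It therefore has an endpoint $\sigma\in(0,\infty)$.

Either this interval is $\{\sigma_0\}$, or $\ell$ is constant on one side of $\sigma$ near $\sigma$. In both cases $\ell'(\sigma)=0$. Since $\ell$ is not constant on any neighborhood of $\sigma$,

$$\ell(\sigma+\varepsilon)>\ell(\sigma-\varepsilon)\quad\text{for }0<\varepsilon\le\sigma .$$

Take two parallel links with travel time $\ell$, capacities $3\sigma$ and total demand $2\sigma$. Let $\Gamma=[1,2]\times[0,1]$ and $F=-v_1$. Since $\tau_1\ge\tau_2$ on $\Gamma$, link 1 is strictly more expensive than link 2 whenever $v_1>\sigma$. So every equilibrium has $v_1\le\sigma$, and $\bar v=(\sigma,\sigma)$, $\bar\tau=(1,1)$ is a global optimal solution.

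At this point $\nabla_vt=0$, and $K=\mathbb R(1,-1)$ is its own only nonempty face. M-stationarity would require $\nabla_vF=(-1,0)$ to be orthogonal to $K$, which is false. Thus (iii) fails. □

The next example separates Corollary 3.1 from the results reviewed in Sect. 1.

*Example 3.1* (A BPR network where the usual qualifications fail) Take three parallel links with capacities $2$, unit demand, one toll $\tau\in\Gamma=[0,2]$, and

$$t_1=3+v_1^4,\qquad t_2=3+v_2^4,\qquad t_3=1+v_3^4+\tau,\qquad F=12v_1-\tau v_3 .$$

The authority thus weighs the damage caused by traffic on link 1 against its revenue.

The equilibrium is always unique. For $\tau\le1$ it is $(0,0,1)$, and $F=-\tau$. For $\tau>1$ it is $(\varepsilon,\varepsilon,1-2\varepsilon)$, where $0<\varepsilon\le1/3$ and

$$\tau=2+\varepsilon^4-(1-2\varepsilon)^4\le1+9\varepsilon .$$

In that case $F\ge12\varepsilon-\tau\ge-1+3\varepsilon$. Hence $\bar v=(0,0,1)$, $\bar\tau=1$ is the unique global solution. There,

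$$\nabla_vF=(12,0,-1),\qquad\nabla_\tau F=-1,\qquad D=\operatorname{diag}(0,0,4),\qquad B=(0,0,1)^\top,$$

and $K$ is generated by $(1,0,-1)$ and $(0,1,-1)$. The conditions of Theorem 3.1 hold with

$$\mu=1,\qquad\tilde v=(1,0,0),\qquad\eta=0,\qquad\lambda=-3,\qquad\gamma=(9,-3,0).$$

*Partial calmness fails.* Since $S(\bar\tau)=\{\bar v\}$ and $\bar\tau$ is interior to $\Gamma$, condition (1.6) would give $\nabla_\tau F=0$.

*The Guignard type condition fails.* It requires the tangent cone to the feasible set to have the same polar as the linearized cone

$$\mathscr L=\{(h,z)\mid z\in T,\ -(Dh+Bz)\in N_K(h)\}.$$

At a local solution it therefore makes $\nabla F$ nonnegative on $\mathscr L$. But $h=(0,1,-1)$, $z=4$ belongs to $\mathscr L$, and $\nabla_vF^\top h+z\nabla_\tau F=-3$. Metric subregularity, pseudonormality and strong regularity all imply the Guignard type condition, so they fail as well. Strong stationarity also makes $\nabla F$ nonnegative on $\mathscr L$. Hence it cannot replace M-stationarity in Corollary 3.1.

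*Asymptotic regularity fails.* Let $\mathscr M(v,\tau)$ be the set of objective gradients for which a feasible point $(v,\tau)$ is M-stationary. The AM-regularity of Mehlitz (2020) implies that limits of elements of $\mathscr M(v,\tau)$, as $(v,\tau)\to(\bar v,\bar\tau)$, belong to $\mathscr M(\bar v,\bar\tau)$.

At the equilibrium $(\varepsilon,\varepsilon,1-2\varepsilon)$, the cone corresponding to $K$ is the plane $h_1+h_2+h_3=0$. The multiplier $u=(-\varepsilon^{-3},\varepsilon^{-3}-1,1)$ shows that $(\nabla_vt\,u,\,u_3)$ belongs to $\mathscr M$ at that point. These gradients tend to $((-4,4,4),1)$ as $\varepsilon\to0$.

M-stationarity of $(\bar v,\bar\tau)$ for this limit would require a multiplier with $u_3=1$, hence with $u_1<0$ or $u_2<0$. The face $K_2$ would then contain one of the two generators of $K$. That generator would have to be orthogonal to $(-4,4,4)-Du=(-4,4,0)$, and neither is.

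Finally, the standing assumptions alone do not suffice in Theorem 3.1.

*Example 3.2* (Flow-independent costs with a nonlinear toll) Take two parallel links with capacities $2$ and unit demand. Let $t_1=1+(\tau-1)^2$, $t_2=1$, $\Gamma=[0,2]$ and $F=\tau-2v_1$. Link 1 can be used only if $\tau=1$, so the global solution is $\bar v=(1,0)$, $\bar\tau=1$. There $B=0$, and (3.1) reads $0=1$.

## 4 Estimation of the O-D matrix

In the O-D matrix estimation problem, the leader chooses the demand from a convex polyhedron $\mathscr D\subseteq\mathbb R^\omega$. Write $Q(d)$ and $V(d)$ for the sets in (1.1). Let $S(d)$ be the set of minimizers of $\sum_a\int_0^{v_a}t_a(\sigma)\,d\sigma$ over $V(d)$. The problem is to

$$\text{minimize } F(d,v)\quad\text{subject to}\quad d\in\mathscr D,\ v\in S(d).\tag{4.1}$$

Dempe and Zemkoho (2012, Theorems 4.1 and 4.2) treat $\mathscr D=\mathbb R^\omega$ and $\mathscr D=\mathbb R^\omega_+$ under partial calmness. This assumption can be avoided here too. The link classes and the matrix $D$ are defined as in Sect. 3, with no dependence on $\tau$.

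**Theorem 4.1** (Optimality conditions for O-D matrix estimation) *Let $F$ be differentiable, let $\mathscr D$ be a convex polyhedron, and let each $t_a$ be continuous and nondecreasing on $\mathbb R_+$. Let $(\bar d,\bar v)$ be a local optimal solution of (4.1). Then there exist $\mu>0$, $\lambda\in\mathbb R^\omega$, $\tilde v\in V(\bar d)$ with $t(\bar v)^\top\tilde v=t(\bar v)^\top\bar v$, and $\eta$ satisfying (3.3), such that*

$$0\in\nabla_dF-\lambda+N_{\mathscr D}(\bar d).\tag{4.2}$$

*Moreover, the vector $\gamma$ defined by (3.4) satisfies (3.5) for all $\bar q,\tilde q\in Q(\bar d)$ with $\Delta\bar q=\bar v$ and $\Delta\tilde q=\tilde v$. For BPR costs, $\eta=0$.*

*Proof* Let $Z=\{(\Lambda q,\Delta q)\mid0\le q\le c\}$, which is the graph of $V(\cdot)$. By convexity and linear programming duality, $v\in S(d)$ if and only if $(\vartheta,-t(v))\in N_Z(d,v)$ for some $\vartheta\in\mathbb R^\omega$. Fix such a vector $\bar\vartheta$ at $(\bar d,\bar v)$, and put

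$$x=d,\qquad X=\mathscr D,\qquad y=(d',v,\vartheta),\qquad Y=Z\times\mathbb R^\omega,\qquad\Psi(y,x)=(-\vartheta,\ t(v),\ d'-d).$$

Then $\bar y=(\bar d,\bar v,\bar\vartheta)$, $\bar x=\bar d$ is a local optimal solution of (2.1) with objective $F(d,v)$. Define

$$J(h_d,h_v,h_\vartheta)=(-h_\vartheta,\ Dh_v,\ h_d),\qquad Bz=(0,0,-z).$$

Let $E$ consist of the flow coordinates of the singular links. Define $\chi$ and $\theta$ on the flow coordinates as in the proof of Theorem 3.1, and as zero on the other coordinates, where $\Psi$ is affine. Then (2.6), (a) and (b) hold.

For $u=(u_d,u_v,u_\vartheta)$ we have $u^\top Ju=u_v^\top Du_v$. Hence, if $u\in U(0)$, then (2.4) shows that $u_v$ satisfies (3.7). The remainder $\theta$ vanishes on free and singular links and is nonnegative on idle links. This proves (c).

Theorem 2.1 and Lemma 2.2(i) now give $u\in K$, $\mu>0$ and $\eta$ satisfying (2.10). Here

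$$J^\top u=(u_\vartheta,\ Du_v,\ -u_d),\qquad B^\top u=-u_\vartheta,$$

and $G=G_Z\times\mathbb R^\omega$ for a face $G_Z$ of $Z$. The $\vartheta$-component of the second inclusion in (2.10) therefore gives $u_d=0$.

Put $\lambda=-u_\vartheta$ and $\tilde v=\bar v+u_v/\mu$. Then $(\bar d,\tilde v)\in G_Z$, and $u\in K$ gives $t(\bar v)^\top u_v=0$. The first inclusion in (2.10) is (4.2). The second says that $(\bar d,\bar v)$ minimizes

$$\lambda^\top d'+\big(\nabla_vF+\mu D(\bar v-\tilde v)-\eta\big)^\top v$$

over $G_Z$. By Lemma 3.1 with $P=[0,c]$ and $Aq=(\Lambda q,\Delta q)$, the flow $\bar q$ minimizes $\gamma^\top q$ over the box $P^0$. This gives (3.5). BPR costs have no singular links, so $\eta=0$ for them. □

## 5 Final remarks

Nothing in the proofs requires $\tau$ to be a toll. In continuous network design, the parameter $k_a$ in (1.5) is replaced by $k_a+\tau_a$ with $\tau_a\ge0$. If all $b_a$ are positive, this model satisfies (H2), so Corollary 3.1 applies for any polyhedral set of expansions. Nonseparable costs are covered by Corollary 2.1 at points where its copositivity assumption holds.

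The conditions obtained are necessary, and we do not claim that they are sufficient. On singular links they give only the sign information (3.3), and Theorem 3.2 shows that the term $\eta$ cannot in general be dropped there. Nonmonotone link costs and nonpolyhedral toll sets are not covered.
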